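# How Much Can Operator Averaging Remember? Sharp Rates for Fast Two-Time-Scale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast two-time-scale stochastic approximation of Doan moves its iterates along running averages of the operator samples, formed with weights $C_\lambda/k$ and $C_\gamma/k$. Its $\mathcal O(1/k)$ guarantee requires both constants to be large, whereas the Ruppert–Polyak average that motivates it has $C_\lambda=C_\gamma=1$. This paper determines the best mean-squared rate attainable with given weights when the other step sizes are optimized over arbitrary nonnegative sequences (at most one for the slow iterate). For $1$-Lipschitz operators with small monotonicity constants $\mu_F,\mu_G$, the best exponent is $\min\{1,\,C_\gamma\mu_G^2,\,C_\lambda\mu_F^2\mu_G^2\}$ up to absolute factors. The same product law holds for any number of time scales. For a single operator we find the exact exponent, $\min\{1,\,C_\lambda(1-\sqrt{1-\mu_F^2})\}$, with an unavoidable logarithm at the threshold. We illustrate the results on policy evaluation and on linear problems.

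## 1 Introduction

We consider the system

$$F(x^\star,y^\star)=0,\qquad G(x^\star,y^\star)=0,$$

where the operators $F,G:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ are available only through noisy evaluations. Classical two-time-scale stochastic approximation (SA) [4] moves $x$ and $y$ along the latest samples, with a larger step size for $x$. Doan [1] proposed to move them along averages of the samples:

$$\begin{aligned}f_{k+1}&=(1-\lambda_k)f_k+\lambda_k\big(F(x_k,y_k)+\xi_k\big),&x_{k+1}&=x_k-\alpha_kf_k,\\ g_{k+1}&=(1-\gamma_k)g_k+\gamma_k\big(G(x_k,y_k)+\psi_k\big),&y_{k+1}&=y_k-\beta_kg_k,\end{aligned}\tag{1}$$

with $\lambda_k=C_\lambda/(k+h+1)$ and $\gamma_k=C_\gamma/(k+h+1)$. He showed that the mean-squared error is $\mathcal O(1/k)$ for Lipschitz, strongly monotone operators, with no differentiability assumption.

The constant $C_\lambda$ sets the memory of the average. Sample $j$ enters $f_k$ with weight about $(C_\lambda/k)(j/k)^{C_\lambda-1}$. Thus $C_\lambda=1$ gives the uniform average of Ruppert and Polyak [10, 11], and a large $C_\lambda$ keeps only about the last $k/C_\lambda$ samples. With unit Lipschitz constant, the analysis in [1] takes $C_\lambda=C_\gamma$ at least of order $\mu_F^{-1}\mu_G^{-3}$. The policy evaluation experiment in the same paper takes $C_\lambda=4/5$.

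This raises a question: *how long a memory can the method afford?* Old samples were taken at outdated iterates, but one might hope to compensate through $\alpha_k$ and $\beta_k$. One could, for example, alternate between the two variables, wait for the averages to catch up, or take occasional long steps. We show that such devices improve the exponent by at most a constant factor.

**Main Contributions.** *We prove that the best rate exponent of (1) over all step sizes $\alpha_k\ge0$ and $\beta_k\in[0,1]$ is of order*

$$\min\{1,\ C_\gamma\mu_G^2,\ C_\lambda\mu_F^2\mu_G^2\}.$$

*Up to absolute constants, the rate $\mathcal O(1/k)$ is therefore attainable exactly when $C_\gamma\ge\mu_G^{-2}$ and $C_\lambda\ge\mu_F^{-2}\mu_G^{-2}$. We prove the corresponding law for $N$ time scales (Theorem 2). For one operator with condition number $\kappa>1$, we determine the optimal error up to a constant factor, and $\mathcal O(1/k)$ is attainable if and only if $C_\lambda>\kappa^2+\kappa\sqrt{\kappa^2-1}$ (Theorem 1).*

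In particular, with uniform averages the method needs $\varepsilon^{-\Theta(\mu_F^{-2}\mu_G^{-2})}$ samples to reach mean-squared error $\varepsilon$. The large constant $C_\lambda$ of [1] has the right order when $\mu_F=\mu_G$, while $C_\gamma$ can be much smaller.

### 1.1 Prior Works

**Two-Time-Scale SA.** Asymptotic rates are given in [5, 6]. Zeng and Doan [2] extend (1) to $N$ operators and Markovian samples, again with large averaging constants. Chandak [3] shows that the classical iteration attains $\mathcal O(1/k)$ without averaging when both step sizes are of order $1/k$. Obstructions caused by nondifferentiability are studied for the classical iteration in [7, 8, 9], under polynomial or constant step sizes. We know of no earlier lower bound for (1) in terms of its averaging weights.

**Momentum.** For a single gradient operator, (1) is the stochastic heavy ball of Gadat, Panloup and Saadane [12]; see also [13]. With steps of order $1/k$, their condition for the rate $\mathcal O(1/k)$ requires $C_\lambda>1$ and does not involve the largest eigenvalue of the Hessian. The growth of our threshold with $\kappa$ comes from rotation, which gradients do not have. Positive momentum is known to interact badly with rotation when the parameters are constant [14]. Quadratic Lyapunov certificates for such methods are developed in [15], and Lemma 1 below is a calculation of that type.

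**Arbitrary Step Sizes.** Irregular schedules can change convergence rates. Shugart and Altschuler [16] accelerate gradient descent–ascent by using negative steps, which we exclude, as does [1]. Ma and Zhang [17] prove a lower bound over heavy-ball schedules for smooth convex minimization, a setting with neither rotation nor coupled time scales.

**Techniques.** The real-root argument in Lemma 2 is in the spirit of the classical theory of vibrating strings [18]. Weighted Lyapunov functions are standard in singular perturbation theory [19]. Feeding the absolute value of the fast error into the slow update is a device used in [7, 8]. What is new here is the lower-bound argument for arbitrary step sizes in Lemmas 3–5.

### 1.2 Motivating Applications

#### 1.2.1 Reinforcement Learning

Operator averaging has been applied to gradient temporal difference learning and actor–critic methods [1], and to problems with more levels [2]. The Bellman operator of a nonreversible chain can have nonreal eigenvalues. Section 4.1 shows that, for policy evaluation, the threshold for $C_\lambda$ is exactly the effective horizon.

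#### 1.2.2 Games and Minimax Optimization

The descent–ascent field of $\frac\mu2u^2+suv-\frac\mu2v^2$ is a scaled rotation of the plane. This elementary game is the hard instance in Theorem 1.

## 2 Operator Averaging with a Prescribed Memory

Our arguments work for any number $N$ of time scales, so we use the form of (1) given in [2]. Write $z=(x^1,\dots,x^N)\in(\mathbb R^d)^N$, where $x^1$ is the fastest variable. Given operators $F_1,\dots,F_N$, the method is

$$f^i_{k+1}=(1-\lambda^i_k)f^i_k+\lambda^i_k\big(F_i(z_k)+\xi^i_k\big),\qquad x^i_{k+1}=x^i_k-\alpha^i_kf^i_k,\qquad f_0^i=0.\tag{2}$$

The weights are prescribed:

$$\lambda^i_k=\frac{C_i}{k+h+1},\qquad C_i>0,\quad h\ge0,\quad\lambda^i_0\le\tfrac14.\tag{3}$$

We call deterministic step sizes *admissible* if $\alpha^1_k\ge0$ and $\alpha^i_k\in[0,1]$ for $i\ge2$. No monotonicity, summability or ordering is required.

**Remark 1.** If $C_i=1$, then $f^i_k$ is the sum of the first $k$ samples divided by $k+h$. Up to a factor that can be absorbed in $\alpha_k^i$, this is the sample mean.

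### 2.1 Notation and Main Assumptions

Norms are Euclidean, and $x^{>i}=(x^{i+1},\dots,x^N)$. Suppose we are given maps $H_i(x^{>i})\in\mathbb R^d$, with $H_N$ constant. Let $Q_i$ replace the block $x^i$ of $z$ by $H_i(x^{>i})$, and put

$$\Pi_i=Q_1\circ\cdots\circ Q_i,\qquad\Pi_0=\mathrm{id},\qquad\hat x^i=x^i-H_i(x^{>i}),\qquad\Phi_i(z)=F_i(\Pi_{i-1}z).$$

Thus $\Phi_i$ is the $i$-th operator with all faster variables at equilibrium.

**Assumption 1.** There are maps $H_i$ such that $F_i(\Pi_iz)=0$ for all $i$ and $z$. All $F_i$ and $H_i$ are $1$-Lipschitz with respect to the sum of the norms of the blocks.

**Assumption 2.** There are $\mu_i\in(0,1)$ such that $\langle\hat x^i,\Phi_i(z)\rangle\ge\mu_i\|\hat x^i\|^2$ for all $i$ and $z$.

**Assumption 3.** Given the past, each $\xi^i_k$ has mean zero and second moment at most $\sigma^2(1+\|z_k-z^\star\|^2)$, where $\sigma>0$.

Here $z^\star$ is the constant value of $\Pi_N$, which is a common root of the $F_i$.

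**Remark 2.** For $N=2$ we have $H_1=H$, $H_2=y^\star$, $\Phi_1=F$ and $\Phi_2=G(H(y),y)$, in the notation of [1]. The class above contains that of [1] with $L=1$, and our hard instances satisfy the stronger hypotheses made there. A common Lipschitz constant $L\ge1$ is reduced to one by dividing $x^i$ by $L^{N-i}$ and $F_i$ by $L^N$. This replaces $\mu_i$ by $\mu_i/L^i$ and rescales the step sizes, but leaves the weights unchanged.

## 3 Main Results

We study the best worst-case error that the weights (3) allow,

$$\mathcal R_k=\inf_{\text{admissible steps}}\ \sup_{\text{problems}}\ \mathbb E\|z_k-z^\star\|^2.$$

The supremum is over all dimensions and all problems that satisfy Assumptions 1–3 and $\|z_0-z^\star\|\le1$. The steps may depend on the horizon $k$. The symbols $\lesssim$, $\asymp$ and $\mathcal O$ hide constants that may depend on $N,\mu_i,C_i,h,\sigma$, but not on $k$. In the lower bounds they do not depend on the step sizes. For $k\ge2$ put

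$$b_p(k)=\begin{cases}k^{-p},&0<p<1,\\ k^{-1}\log k,&p=1,\\ k^{-1},&p>1.\end{cases}$$

We will use the following standard fact, in which $n=k+h+1$ and $u_k\ge0$:

$$u_{k+1}\le\Big(1-\frac pn+\frac K{n^2}\Big)u_k+\frac K{n^2}\ \text{ for all }k\quad\Longrightarrow\quad u_k\lesssim(1+u_0)\,b_p(k).\tag{4}$$

It follows by unrolling the recursion and using $1+t\le e^t$.

### 3.1 Preliminaries

This section states five lemmas, whose proofs are in the appendix. The first gives the upper bounds. For $\eta>0$ define

$$U_\eta(u,f)=\|u\|^2+\|u-\eta f\|^2.$$

**Lemma 1.** *Let $s,\lambda\in[0,1]$ and $t\ge0$. Suppose $\|u-\eta\Phi\|\le s\|u\|+t$, and write $U=U_\eta(u,f)$. Then*

$$U_\eta\Big(u-\frac{\eta\lambda}2f,\ (1-\lambda)f+\lambda\Phi\Big)\le\big(1-(1-s)\lambda+5\lambda^2\big)U+2\lambda t\sqrt U+4\lambda^2t^2.$$

The other lemmas give the lower bounds. They hold for any *schedule*, meaning sequences $\lambda_k\in(0,1/4]$ and $\alpha_k\ge0$. Put $\Lambda_k=\sum_{j<k}\lambda_j$. We identify $\mathbb R^2$ with $\mathbb C$, write $\mathbf i$ for the imaginary unit, and consider the noiseless test recursion

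$$x_{k+1}=x_k-\alpha_kf_k,\qquad f_{k+1}=(1-\lambda_k)f_k+\lambda_k\zeta x_k,\qquad(x_0,f_0)=(1,0).\tag{5}$$

Then $x_k=P_k(\zeta)$ for a real polynomial $P_k$. For $t\in[-1,1)$ let

$$A_t=t+\mathbf i\sqrt{1-t^2},\qquad\ell_k(t)=\log|P_k(A_t)|^2.$$

For $\mu\in(0,1)$, multiplication by $A_\mu$ is $1$-Lipschitz and $\mu$-strongly monotone.

**Lemma 2.** *If $\operatorname{Im}\zeta>0$, then $x_k\ne0$, $f_k\neq0$ and $\arg\zeta\le\arg(f_k/x_k)<\pi$ for all $k\ge1$. Moreover, for each $k$ there are numbers $\eta_j>0$ with $P_k(\zeta)=\prod_j(1-\eta_j\zeta)$.*

The next lemma exhibits a quantity whose decay is limited by the weights alone.

**Lemma 3.** *Let $t\in(-1,1)$, $s=\sqrt{1-t^2}$ and $\zeta=A_t$. Put $V_k=2\operatorname{Im}(\bar x_kf_k)-s|f_k|^2$. For $k\ge1$,*

$$|x_k|^2\ge sV_k>0,\qquad V_{k+1}\ge e^{-(1-s)(\lambda_k+4\lambda_k^2)}V_k,\tag{6}$$

*and*

$$\ell_k(t)\ge\log(s^2\lambda_0)-(1-s)\sum_{j<k}(\lambda_j+4\lambda_j^2)\ge\log(s^2\lambda_0)-2t^2\Lambda_k.\tag{7}$$

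To couple the time scales, we measure how often a schedule can react to new samples. If $v_j$ denotes the sample received at time $j$, unrolling one level of (2) gives

$$x_b=x_a-c^0_{a,b}f_a-\sum_{j=a}^{b-1}c_{j,b}v_j,\qquad c_{j,b}=\lambda_j\sum_{l=j+1}^{b-1}\alpha_l\prod_{r=j+1}^{l-1}(1-\lambda_r),\tag{8}$$

with a scalar $c^0_{a,b}\ge0$. Let

$$S(a,b)=\sum_{j=a}^{b-1}c_{j,b}.$$

Let $T_k(\delta)$ be the largest number of integer intervals $[a,b]\subset[0,k]$ with disjoint interiors and $S(a,b)>\delta$. We call such an interval a *reaction*. A schedule that keeps a rotation stable has few reactions.

**Lemma 4.** *(a) If $0<\mu\le1/4$ and $|P_k(A_\mu)|\le1$, then*

$$T_k\Big(\frac1{13\mu}\Big)\le112\mu^2\Lambda_k+14\log\frac2{\lambda_0}.$$

*(b) For $t\in(-1,1)$ and $\delta>0$, there is $K=K(t,\delta)$ such that*

$$T_k(\delta)\le K\Big(\max\{\ell_k(t),0\}+\Lambda_k+\log\frac2{\lambda_0}\Big).$$

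Finally, we construct a problem in which progress of the slow variable requires reactions of the fast one. For an integer $m\ge1$, let $\nu=1/(16m)$ and define

$$\begin{gathered}h_m(y)=\frac{|y|}me^{\mathbf im\arg y},\qquad G_m(x,y)=\frac{\rho(x,y)-\mathbf i}3\,y,\\ \rho(x,y)=\nu-\min\Big\{\frac{|x-h_m(y)|}{|y|},\,4\nu\Big\},\end{gathered}\tag{9}$$

with $h_m(0)=G_m(x,0)=0$. Under $G_m$, the slow variable circles the origin. It is pulled inward only while $x$ is close to the rapidly turning target $h_m(y)$.

**Lemma 5.** *The map $h_m$ is $1$-Lipschitz, and $G_m$ is $1$-Lipschitz in each argument. Run (1) without noise on $F=\mu(x-h_m(y))$ and $G=G_m$, where $\mu>0$, from $x_0=f_0=g_0=0$ and $y_0=1$. Let $T_k$ and $T_k'$ count the reactions of the schedules $(\lambda,\alpha)$ and $(\gamma,\beta)$, respectively. If all $\beta_j\le1$, then*

$$\log|y_k|\ge\frac1{325}\,T'_k\Big(\frac1{5\nu}\Big)-217\nu^2\Big(T_k\Big(\frac1{13\mu}\Big)+1\Big).\tag{10}$$

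Inequality (10) has two uses. It limits the decay of $y_k$. When $|y_k|\le1$, it also limits the reactions of the slow schedule, so the argument can be repeated at the next level.

### 3.2 Finite-Time Convergence Rates

We begin with one operator, for which the answer is exact.

**Theorem 1.** *Let $N=1$, write $\mu=\mu_1$, and put $p=C_1\big(1-\sqrt{1-\mu^2}\big)$. Then*

$$\mathcal R_k\asymp b_p(k).$$

*The upper bound is attained by $\alpha_k=\mu\lambda_k/2$. The lower bound holds for the fixed problem $F(x)=A_\mu x$ on $\mathbb R^2$ with i.i.d. noise.*

*Proof.* Put $s=\sqrt{1-\mu^2}$.

*Upper bound.* Since $\|F(x)\|\le\|\hat x\|$, Assumption 2 gives $\|\hat x-\mu F(x)\|\le s\|\hat x\|$. Apply Lemma 1 with $\eta=\mu$ and $t=0$ to $U_k=U_\mu(\hat x_k,f_k)$. The noise adds at most $\lambda_k^2\sigma^2(1+U_k)$ in conditional expectation, so

$$\mathbb EU_{k+1}\le\big(1-(1-s)\lambda_k+(5+\sigma^2)\lambda_k^2\big)\mathbb EU_k+\sigma^2\lambda_k^2.$$

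The bound follows from (4).

*Lower bound for $p\ne1$.* Take $F(x)=A_\mu x$, $x_0=1$, and i.i.d. centered noise with $\mathbb E|\xi_j|^2=\sigma^2$. Let $P_{j,k}$ be the value at time $k$ of the recursion (5), with $\zeta=A_\mu$, started from $(1,0)$ at time $j$. By linearity, $x_k=P_{0,k}+\sum_{j<k}w_j\xi_j$ for deterministic $w_j\in\mathbb C$.

To identify $w_j$, start from $(0,0)$ and use the input $\xi_l=A_\mu\mathbf 1_{\{l\ge j\}}$. From time $j$ on, the pair $(x+1,f)$ follows (5). Hence $A_\mu\sum_{l=j}^{k-1}w_l=P_{j,k}-1$, and therefore

$$\mathbb E|x_k|^2=|P_{0,k}|^2+\sigma^2\sum_{j<k}|P_{j+1,k}-P_{j,k}|^2.\tag{11}$$

By (7), the first term is $\gtrsim k^{-p}$. Since $P_{k,k}=1$, the Cauchy–Schwarz inequality shows that (11) is also at least $\min\{1,\sigma^2\}/(k+1)$. This settles $p\ne1$.

*Lower bound for $p=1$.* We may assume that $k$ is large and $|P_{0,k}|\le1$. Hardy's inequality [20] states that $\sum_{j\ge0}(j+1)^{-2}|a_0+\dots+a_j|^2\le4\sum_j|a_j|^2$. Applied to (11), it gives

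$$\mathbb E|x_k|^2\gtrsim\sum_{j=0}^k\frac{|P_{j,k}|^2}{(j+1)^2}.\tag{12}$$

Let $\delta=s/30$. By Lemma 4(b), $T_k(\delta)\le K\log k$, with $K\ge1$ independent of the steps. Put $\epsilon=1/(10K)$ and $j'=\lceil(1+\epsilon)j\rceil$. Call an integer $j\in[\sqrt k,k/2]$ *good* if $S(j,j')\le\delta$.

Cover the other integers in this range greedily, from left to right, by disjoint intervals $[j,j')$ with $j$ not good. There are at most $K\log k$ such intervals, and the sum of $1/l$ over each is at most $2\epsilon$. Hence

$$\sum_{j\text{ good}}\frac1j\ge\frac14\log k.$$

Fix a good $j$ and start (5) from $(1,0)$ at time $j$. By (8), $D=\max_{j\le l\le j'}|x_l-1|$ satisfies $D\le\delta(1+D)$, so $D\le2\delta$. Moreover, $f_{j'}=\omega A_\mu\tilde x$, where $\tilde x$ is a convex combination of these $x_l$ and

$$\omega=1-\prod_{l=j}^{j'-1}(1-\lambda_l)\gtrsim1.$$

Using $\omega\le1$, $|\bar x_{j'}\tilde x-1|\le5\delta$ and $|\tilde x|^2\le1+5\delta$, we get

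$$V_{j'}\ge\omega\big(2(s-5\delta)-s(1+5\delta)\big)\ge\omega s/2.$$

Now (6), applied to the schedule shifted by $j$, gives $|P_{j,k}|^2\gtrsim j/k$, because $p=1$. Summing over good $j$ in (12) yields $\mathbb E|x_k|^2\gtrsim k^{-1}\log k$. ∎

For coupled operators, the memory allowed at each level depends on the conditioning of that level and of every slower one.

**Theorem 2.** *Let $N\ge2$ and $\mu_1,\dots,\mu_N\le1/48$. Put*

$$M=\min_{1\le i\le N}\ C_i\prod_{j=i}^N\mu_j^2.$$

*There are constants $0<c_N<K_N$, depending only on $N$, such that*

$$k^{-\min\{1,\,K_NM\}}\ \lesssim\ \mathcal R_k\ \lesssim\ k^{-\min\{1,\,c_NM\}}.$$

*The upper bound is attained by steps $\alpha_k^i=a_i/(k+h+1)$. The lower bound holds for one problem with $d=6$, whose operators depend only on $\mu_1,\dots,\mu_N$.*

For $N=2$ we have $M=\min\{C_\gamma\mu_G^2,\,C_\lambda\mu_F^2\mu_G^2\}$, which is the law stated in the introduction.

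*Proof of the lower bound.* Let $m_i=\lfloor1/(48\mu_i)\rfloor$ and $\nu_i=1/(16m_i)$, so that $3\mu_i\le\nu_i\le6\mu_i$. Write $x^i=(u^i,v^i,w^i)\in\mathbb C^3$ and define

$$F_i(z)=\Big(A_{\mu_i}u^i,\ \ \mu_i\big(v^i-h_{m_{i+1}}(w^{i+1})\big),\ \ G_{m_i}(v^{i-1},w^i)\Big).$$

For $i=N$ the second entry is $\mu_Nv^N$, and for $i=1$ the third entry is $\mu_1w^1$. Take $H_i=(0,h_{m_{i+1}}(w^{i+1}),0)$ for $i<N$, and $H_N=0$.

For $i\ge2$, the operator $\Phi_i$ is $F_i$ with its third entry replaced by $(\nu_i-\mathbf i)w^i/3$. So every $\Phi_i$ is affine and $\mu_i$-strongly monotone in $x^i$, and it vanishes at $x^i=H_i(x^{>i})$. The Lipschitz bounds follow from Lemma 5. Thus Assumptions 1 and 2 hold, with $z^\star=0$.

Start from $u^i=w^i=1$ and $v^i=0$. Add independent i.i.d. noise of variance $\sigma^2$ to the $u$ entries only. All maps are positively homogeneous, so scaling the initial point and the noise by $(2N)^{-1/2}$ enforces $\|z_0\|\le1$ at the cost of a constant factor.

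As in (11), the coordinate $u^1$ gives $\mathbb E\|z_k\|^2\gtrsim1/k$. For the other bound we may assume $\mathbb E\|z_k\|^2\le1$. Let a superscript $i$ refer to the schedule of level $i$, and put $T^i=T^i_k(1/(13\mu_i))$. Since $\mathbb Eu^i_k=P^i_k(A_{\mu_i})$ has modulus at most one, Lemma 4(a) gives

$$T^i\le112\mu_i^2\Lambda^i_k+\mathcal O(1).\tag{13}$$

For $i\ge2$, the pair $(v^{i-1},w^i)$ is deterministic and evolves exactly as in Lemma 5. Since $1/(5\nu_i)\le1/(13\mu_i)$ and $\nu_i\le6\mu_i$,

$$0\ge\log|w^i_k|\ge\frac{T^i}{325}-7812\,\mu_i^2(T^{i-1}+1).$$

With $K_0=3\cdot10^6$, it follows that

$$T^i\le K_0\mu_i^2(T^{i-1}+1),\qquad-\log|w^N_k|^2\le K_0\mu_N^2(T^{N-1}+1).\tag{14}$$

Starting from (13) at any level $i<N$ and applying (14) up to level $N$, we obtain

$$-\log\mathbb E\|z_k\|^2\le K_0^N\,\Lambda^i_k\prod_{j=i}^N\mu_j^2+\mathcal O(1).\tag{15}$$

For $i=N$, the same inequality follows from (7) applied to $u^N$. Finally, $\Lambda_k^i=C_i\log k+\mathcal O(1)$. Minimizing over $i$ proves the lower bound with $K_N=K_0^N$.

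*Proof of the upper bound.* In the sum of the block norms, each $Q_i$ is $2$-Lipschitz. Since $\Pi_i=\Pi_{i-1}\circ Q_i$, the distance from $\Pi_{i-1}z$ to $\Pi_iz$ is at most $2^{i-1}\|\hat x^i\|$. With $B=2^N$, this gives

$$\begin{aligned}\|\Phi_i\|&\le B\|\hat x^i\|,&\|F_i-\Phi_i\|^2&\le B^2\sum_{j<i}\|\hat x^j\|^2,\\ \|F_i\|^2&\le B^2\sum_{j\le i}\|\hat x^j\|^2,&\|z-z^\star\|^2&\le B^2\sum_j\|\hat x^j\|^2.\end{aligned}\tag{16}$$

Let $K=16B^2$ and $\epsilon=(4KN)^{-2}$. With $r_0=\infty$, define

$$r_i=\epsilon\mu_i^2\min\{C_i,r_{i-1}\},\qquad a_i=\frac{r_i}{\mu_i},\qquad\eta_i=\frac{2a_i}{C_i}.$$

Then $r_N\ge\epsilon^NM$, and the steps satisfy $\alpha^i_k=\eta_i\lambda^i_k/2$. Also $\eta_i\le\mu_i/B^2$, so Assumption 2 and (16) give

$$\|\hat x^i-\eta_iF_i\|\le\Big(1-\frac{\eta_i\mu_i}2\Big)\|\hat x^i\|+\eta_i\|F_i-\Phi_i\|.\tag{17}$$

Put $n=k+h+1$, $X_i=U_{\eta_i}(\hat x^i_k,f^i_k)$ and $Z_i=\|f^i_k\|^2$. Let $X_i^+$ and $Z_i^+$ be the conditional expectations of the next values. Apply Lemma 1 using (17). There $(1-s)\lambda=r_i/n$, and the cross term is

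$$\frac{4a_i}n\|F_i-\Phi_i\|\sqrt{X_i}\le\frac{r_i}{4n}X_i+\frac{16r_i}{\mu_i^2n}\|F_i-\Phi_i\|^2.$$

The motion of $H_i(x^{>i})$ adds one and the same vector $\Delta_i$ inside both norms of $U_{\eta_i}$. This vector is determined by the past, and $\|\Delta_i\|^2\le Nn^{-2}\sum_{j>i}a_j^2Z_j$. By Young's inequality, it multiplies the bound of Lemma 1 by at most $1+r_i/(4n)$ and adds at most $2(1+4n/r_i)\|\Delta_i\|^2$.

For $Z_i$ we use convexity of the squared norm. The noise contributes only terms of order $n^{-2}$. Up to errors $\mathcal O(n^{-1})\big(1+\sum_j(X_j+Z_j)\big)$, we therefore have

$$\begin{aligned}n(X_i^+-X_i)&\le-\frac{r_i}2X_i+\frac{Kr_i}{\mu_i^2}\sum_{j<i}X_j+\frac K{r_i}\sum_{j>i}a_j^2Z_j,\\ n(Z_i^+-Z_i)&\le-C_iZ_i+KC_i\sum_{j\le i}X_j.\end{aligned}$$

Let $\omega_1=1$ and $\omega_i=\epsilon\mu_i^2\omega_{i-1}$, and consider

$$W=\sum_{i=1}^N\omega_i\Big(\frac{X_i}{r_i}+\frac{Z_i}{8KNC_i}\Big).$$

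In the resulting bound on $n(W^+-W)$, the coefficient of $X_j$ is

$$-\frac{\omega_j}2+K\sum_{i>j}\frac{\omega_i}{\mu_i^2}+\sum_{i\ge j}\frac{\omega_i}{8N}\le\omega_j\Big(-\frac12+KN\epsilon+\frac18\Big)\le-\frac{\omega_j}4.$$

The ratio $\omega_i/r_i^2$ increases with $i$, and $a_j\le\epsilon\mu_jr_{j-1}$. Hence the coefficient of $Z_j$ is

$$-\frac{\omega_j}{8KN}+Ka_j^2\sum_{i<j}\frac{\omega_i}{r_i^2}\le\omega_j\Big(-\frac1{8KN}+KN\epsilon\Big)=-\frac{\omega_j}{16KN}.$$

Since $r_N\le r_j\le C_j$, we conclude that

$$W^+\le\Big(1-\frac{r_N}{4n}\Big)W+\mathcal O(n^{-2})(1+W).$$

The initial value of $W$ is bounded uniformly over the class. By (4) and (16), $\mathcal R_k\lesssim b_{r_N/4}(k)$. Taking $c_N=\epsilon^N/5$ absorbs the logarithm when $r_N/4=1$. ∎

**Remark 3.** The bounds (7) and (15) need no noise. On noiseless problems they therefore also cover rules that choose steps in the admissible range adaptively, even with full knowledge of the operators. They also hold for arbitrary weights in $(0,1/4]$, including constant momentum, with the $\mathcal O(1)$ term depending on the initial weights.

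## 4 Examples

This section works out two consequences analytically. In both, $\lambda_k=C_\lambda/(k+h+1)\le1/4$. We use the fact that replacing $(\zeta,\alpha_k)$ by $(\zeta/|\zeta|,\,|\zeta|\alpha_k)$ in (5) leaves $x_k$ unchanged.

### 4.1 Discounted Policy Evaluation

Let $\mathbf P$ be the transition matrix of a finite irreducible chain, $r$ a reward vector, and $s\in(0,1)$ the discount factor. Consider $F(x)=x-r-s\mathbf Px$ with noise as in Assumption 3. This covers synchronous temporal difference learning.

**Corollary 1.** *Let $p=C_\lambda(1-s)$. For every chain, the steps $\alpha_k=\lambda_k/2$ give mean-squared error $\mathcal O(b_p(k))$. For every $p'>p$, there are a chain and an initial point for which all nonnegative steps give mean-squared error $\gtrsim k^{-p'}$. The constants here may depend on the problem.*

*Proof.* By Jensen's inequality, $\mathbf P$ is nonexpansive in the Euclidean norm weighted by the stationary distribution. In that norm $\|\hat x-F(x)\|\le s\|\hat x\|$. The upper bound follows as in Theorem 1, with $\eta=1$.

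For the converse, let $\mathbf P$ be a cyclic shift. As the number of states grows, the eigenvalues of $I-s\mathbf P$ become dense on the circle $|\zeta-1|=s$. The maximum of $\sin\arg\zeta$ on this circle is $s$. So some cycle has an eigenvalue $\zeta$ with $\operatorname{Im}\zeta>0$ and $C_\lambda(1-\sin\arg\zeta)<p'$. For a corresponding left eigenvector $v$, we have $\mathbb E[v^\top\hat x_k]=P_k(\zeta)\,v^\top\hat x_0$. Choose $\hat x_0$ with $v^\top\hat x_0\ne0$ and apply (7). ∎

For example, with discount factor $0.99$ and uniform averaging, the best exponent valid for all chains is $0.01$. This resembles the slow convergence of Q-learning with step size $1/k$ [21]. There, a different step size removes the problem. Here, no nonnegative choice of $\alpha_k$ does.

### 4.2 Linear Problems with Slowly Decaying Step Sizes

**Corollary 2.** *Let $(F,G)$ be affine with Jacobian $\mathbf A$. Run (1) from $f_0=g_0=0$ with $\gamma_k=\lambda_k$ and $(\alpha_k,\beta_k)=(\alpha_0,\beta_0)(k+1)^{-\vartheta}$, where $0\le\vartheta<1$. Suppose that $\operatorname{diag}(\alpha_0I,\beta_0I)\mathbf A$ has a nonreal eigenvalue. Then there is $c>0$ such that, for almost every initial point and all large $k$,*

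$$\mathbb E\|z_k-z^\star\|^2\ge\exp\big(ck^{(1-\vartheta)/2}\big).$$

*Proof.* Let $\zeta=|\zeta|A_t$ be such an eigenvalue, with $t\in(-1,1)$. Projecting the mean error on a left eigenvector gives (5) with parameter $A_t$ and steps $|\zeta|(j+1)^{-\vartheta}$. The initial projection is nonzero for almost every initial point.

For $k/2\le a<b\le k$, the products in (8) are bounded below by a positive constant. Hence $S(a,b)\ge c'(b-a-1)^2k^{-1-\vartheta}$, which gives $T_k(1)\ge c''k^{(1-\vartheta)/2}$ for large $k$. Since $\Lambda_k=\mathcal O(\log k)$, Lemma 4(b) shows that $\ell_k(t)$ is at least a constant times $k^{(1-\vartheta)/2}$. ∎

The policy evaluation experiment in [1] reports constant $\alpha_k,\beta_k$ and $\lambda_k=4/(5(k+10))$. If $\gamma_k=\lambda_k$, this schedule eventually diverges on any linear problem whose scaled Jacobian has a nonreal eigenvalue. This does not conflict with good behavior over a finite horizon, or with the theorem of [1], which uses a different schedule.

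## 5 Concluding Remarks

We have shown that the averaging weights limit the convergence rate of fast two-time-scale SA, however the admissible step sizes are chosen. To reach $\mathcal O(1/k)$, the average at level $i$ can retain only a fraction of order $\prod_{j\ge i}\mu_j^2$ of its samples, and that fraction suffices.

The limitation comes from using the average as a direction of motion. Suppose that the iterates are averaged with the same weights, $\bar x_{k+1}=(1-\lambda_k)\bar x_k+\lambda_kx_k$, and that we set $x_k=\bar x_k-\eta f_k$. Then

$$x_{k+1}=x_k-\eta\lambda_k\big(F(x_k,y_k)+\xi_k\big).$$

Doing the same for $y$ recovers the classical iteration, which attains $\mathcal O(1/k)$ for suitable gains [3], even when the weights are uniform.

Three questions remain open. The constants $c_N$ and $K_N$ are far apart, and we do not know the exact exponent for $N\ge2$. We do not know whether the bound $\alpha^i_k\le1$ on the slower levels can be removed. Finally, our lower bounds use the nonnegativity of the steps, and negative steps as in [16] may permit a longer memory.

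## References

[1] T. T. Doan, "Fast nonlinear two-time-scale stochastic approximation: Achieving O(1/k) finite-sample complexity," arXiv:2401.12764, 2024.

[2] S. Zeng and T. T. Doan, "Accelerated multi-time-scale stochastic approximation: Optimal complexity and applications in reinforcement learning and multi-agent games," arXiv:2409.07767, 2024.

[3] S. Chandak, "O(1/k) finite-time bound for non-linear two-time-scale stochastic approximation," arXiv:2504.19375, 2025.

[4] V. S. Borkar, "Stochastic approximation with two time scales," *Systems & Control Letters*, vol. 29, 1997.

[5] V. R. Konda and J. N. Tsitsiklis, "Convergence rate of linear two-time-scale stochastic approximation," *Annals of Applied Probability*, vol. 14, 2004.

[6] A. Mokkadem and M. Pelletier, "Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms," *Annals of Applied Probability*, vol. 16, 2006.

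[7] Y. Han, X. Li, and Z. Zhang, "Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation," arXiv preprint, 2024.

[8] D. Sarkar and V. Aggarwal, "Nonlinear two-time-scale stochastic approximation: A sharp phase transition and how to beat it," arXiv:2606.14488, 2026.

[9] D. R. Lamouri, D. Baudry, and N. Gast, "The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes," arXiv:2609.20409, 2026.

[10] D. Ruppert, "Efficient estimations from a slowly convergent Robbins–Monro process," technical report, Cornell University, 1988.

[11] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM Journal on Control and Optimization*, vol. 30, 1992.

[12] S. Gadat, F. Panloup, and S. Saadane, "Stochastic heavy ball," arXiv:1609.04228, 2016.

[13] A. Orvieto, J. Kohler, and A. Lucchi, "The role of memory in stochastic optimization," arXiv:1907.01678, 2019.

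[14] G. Gidel et al., "Negative momentum for improved game dynamics," *AISTATS*, 2019.

[15] G. Zhang, X. Bao, L. Lessard, and R. Grosse, "A unified analysis of first-order methods for smooth games via integral quadratic constraints," *Journal of Machine Learning Research*, vol. 22, 2021.

[16] H. Shugart and J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," arXiv:2505.01423, 2025.

[17] J. Ma and J. Zhang, "A lower bound for the heavy-ball method on smooth convex functions," arXiv:2609.08656, 2026.

[18] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, AMS Chelsea, 2002.

[19] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*, SIAM, 1999.

[20] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, Cambridge University Press, 1952.

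[21] C. Szepesvári, "The asymptotic convergence-rate of Q-learning," *Advances in Neural Information Processing Systems*, 1997.

## 6 Appendix

### 6.1 Proof of Lemma 1

Put $v=u-\eta f$ and $w=u-\eta\Phi$, so that $U=\|u\|^2+\|v\|^2$. The update changes $(u,v)$ to $(u,v)+\lambda D$, where

$$D=\Big(\frac{v-u}2,\ -\frac{u+v}2\Big)+(0,w).$$

The first-order term satisfies

$$2\langle(u,v),D\rangle=2\langle v,w\rangle-U\le-(1-s)U+2t\sqrt U.$$

The first summand of $D$ has squared norm $U/2$, so $\|D\|^2\le U+2\|w\|^2\le5U+4t^2$. Expanding $\|(u,v)+\lambda D\|^2$ proves the lemma. ∎

### 6.2 Proof of Lemma 2

Let $q_k=f_k/x_k$. We have $x_1=1$ and $q_1=\lambda_0\zeta$. Further,

$$x_{k+1}=(1-\alpha_kq_k)x_k,\qquad q_{k+1}=\frac{(1-\lambda_k)q_k+\lambda_k\zeta}{1-\alpha_kq_k}.$$

Suppose $\omega=\arg q_k\in[\arg\zeta,\pi)$. The numerator is nonzero with argument in $[\arg\zeta,\omega]$. The denominator is nonzero with argument in $(\omega-\pi,0]$. The first claim follows by induction.

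Thus the real polynomial $P_k$ has no nonreal roots. For real $\zeta\le0$, induction gives $f_k\le0$ and $x_{k+1}\ge x_k\ge1$. All roots are therefore positive, and $P_k(0)=1$ gives the product form. ∎

### 6.3 Proof of Lemma 3

Drop the time index, write $A=A_t$, and let $\bar xf=R+\mathbf iJ$. Then

$$J^+=(1-\lambda)J+\lambda s|x|^2-\alpha\lambda\operatorname{Im}(\bar fAx).$$

By Lemma 2, $\operatorname{Im}(\bar fAx)=|x|^2\operatorname{Im}(A\bar q)\le0$. So the only term that contains $\alpha$ is nonnegative and can be discarded. Also

$$|f^+|^2=|f|^2+2\lambda\big(tR+sJ-|f|^2\big)+\lambda^2|Ax-f|^2.$$

Put $r=x-\frac12\big(t-\mathbf i(1+s)\big)f$. Then

$$|r|^2=|x|^2-tR-(1+s)J+\tfrac{1+s}2|f|^2.$$

Combining the three displays gives

$$V^+\ge\big(1-(1-s)\lambda\big)V+2s\lambda|r|^2-s\lambda^2|Ax-f|^2.\tag{18}$$

Direct substitution shows that

$$V=|f|^2+2\operatorname{Im}(\bar rf),\qquad Ax-f=Ar-\tfrac12(1+\mathbf iA)f,\qquad|1+\mathbf iA|^2=2(1-s).$$

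The first identity implies $|f|^2\le2V+4|r|^2$. The other two then give

$$|Ax-f|^2\le2|r|^2+(1-s)|f|^2\le6|r|^2+2(1-s)V.$$

Since $\lambda\le1/4$, inequality (18) yields $V^+\ge(1-\epsilon)V$ with $\epsilon=(1-s)(\lambda+2s\lambda^2)$. Here $\epsilon\le\lambda$ and $\epsilon\le2(1-s)\lambda$. Hence

$$-\log(1-\epsilon)\le\epsilon+\epsilon^2\le(1-s)(\lambda+4\lambda^2).$$

Finally, $V_1=2s\lambda_0-s\lambda_0^2\ge s\lambda_0$ and $V\le2|x||f|-s|f|^2\le|x|^2/s$. This proves (6) and the first inequality in (7). The second follows from $1-s\le t^2$ and $\lambda+4\lambda^2\le2\lambda$. ∎

### 6.4 Proof of Lemma 4

By Lemma 2,

$$\ell_k(t)=\sum_j\log(1-2t\eta_j+\eta_j^2),$$

so $\ell_k$ is concave on $[-1,1)$. For $t\in(0,1]$ we have $1+2t\eta+\eta^2\ge(1+t\eta)^2$, and hence $\ell_k(-t)\ge2\log P_k(-t)$.

For $\zeta=-t$, the sequence $x_k$ in (5) is nondecreasing and $f_k\le0$. By (8), $x_b\ge(1+tS(a,b))x_a$. Multiplying over the reactions gives

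$$\ell_k(-t)\ge2T_k(\delta)\log(1+t\delta).\tag{19}$$

(a) By concavity,

$$0\ge\ell_k(\mu)\ge\tfrac13\ell_k(-\mu)+\tfrac23\ell_k(2\mu).$$

Using (19) with $t=\mu$, and then (7) with $t=2\mu$, we obtain

$$T_k\Big(\frac1{13\mu}\Big)\log\frac{14}{13}\le-\ell_k(2\mu)\le8\mu^2\Lambda_k+\log\frac2{\lambda_0}.$$

Since $\log(14/13)\ge1/14$, the claim follows.

(b) Let $t'=(1+t)/2$, and write $t=-w+(1-w)t'$ with $w\in(0,1)$. Concavity gives

$$w\,\ell_k(-1)\le\ell_k(t)-(1-w)\ell_k(t').$$

Bound $\ell_k(-1)$ from below by (19), and $\ell_k(t')$ from below by (7). ∎

### 6.5 Proof of Lemma 5

Away from the origin, the derivative of $h_m$ has singular values $1/m$ and $1$. So $h_m$ is $1$-Lipschitz. Next, $3G_m$ equals $(\nu-\mathbf i)y$ minus the projection of $4\nu y$ onto the centered disk of radius $|x-h_m(y)|$. This projection is $1$-Lipschitz in the point and in the radius. Hence $3G_m$ has Lipschitz constant at most $1$ in $x$, and at most $\sqrt{1+\nu^2}+4\nu+1\le3$ in $y$.

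We prove (10) in four steps. Throughout, $\nu\le1/16$, $\rho_k=\rho(x_k,y_k)\in[-3\nu,\nu]$ and $\varphi_k=\arctan\rho_k$.

**Step 1: The direction of the slow motion.** Let $q_k=-g_k/y_k$ and $D_k=(\mathbf i-\rho_k)/3$, so that $\arg D_k=\pi/2+\varphi_k$. Then

$$y_{k+1}=(1+\beta_kq_k)y_k,\qquad q_{k+1}=(1-\gamma_k)\frac{q_k}{1+\beta_kq_k}+\gamma_k\frac{D_k}{1+\beta_kq_k}.\tag{20}$$

The set $\mathcal D=\{q\ne0:\operatorname{Im}(1/q)\le-2\}$ is the disk $|q-\mathbf i/4|\le1/4$ without the origin, so it is convex. We claim that for $k\ge1$,

$$q_k\in\mathcal D,\qquad\chi_k:=\arg q_k-\pi/2\le\arctan\nu.$$

This holds for $q_1=\gamma_0D_0$. Assume it at time $k$. Then $|\beta_kq_k|\le1/2$, so $y_{k+1}\ne0$ and

$$t_k:=\arg(1+\beta_kq_k)\in[0,\pi/6].$$

The first fraction in (20) has reciprocal $1/q_k+\beta_k$, so it lies in $\mathcal D$. For the second, note that $|q_k/D_k|\le3/2$ and $\arg(q_k/D_k)=\chi_k-\varphi_k\in(-\pi,4\nu]$. Therefore

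$$\operatorname{Im}\frac{1+\beta_kq_k}{D_k}\le-\frac3{1+9\nu^2}+6\nu\le-2.$$

Both fractions lie in $\mathcal D$, and hence so does $q_{k+1}$. Their arguments are $\pi/2+\chi_k-t_k$ and $\pi/2+\varphi_k-t_k$, both in $(0,\pi)$. Thus

$$\chi_{k+1}\le\max\{\chi_k,\varphi_k\}-t_k,$$

which completes the induction.

Set $t_0=0$ and $\theta_k=\sum_{j<k}t_j$. This is the cumulative polar angle of $y_k$, and it is nondecreasing. For $\theta\in[\theta_k,\theta_{k+1})$ define $\chi(\theta)=\theta_k+\chi_k-\theta$. Iterating the last inequality from $\chi_1=\varphi_0$ gives

$$\chi(\theta)\le\max_{j<k}(\theta_j+\varphi_j)-\theta\le\arctan\nu.\tag{21}$$

On the segment from $y_k$ to $y_{k+1}$, parametrized by its polar angle $\theta$, the product $|y|\cos\chi(\theta)$ is constant and positive. Consequently, for $j\le l$,

$$\log\frac{|y_l|}{|y_j|}=-\int_{\theta_j}^{\theta_l}\tan\chi(\theta)\,d\theta\ \ge\ -\nu(\theta_l-\theta_j).\tag{22}$$

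**Step 2: Turning without tracking pushes $y$ outward.** Fix a unit vector $e$, and call an angle $\theta$ *bad* if $\langle e,\exp(\mathbf im\theta)\rangle\le-1/2$. Put $\tau=2\pi/m=32\pi\nu$. The bad angles form closed intervals of length $\tau/3$ that repeat with period $\tau$. Suppose that

$$\rho_j=-3\nu\quad\text{whenever }a\le j<b\text{ and }\theta_j\text{ is bad}.\tag{23}$$

We show that, for $a\le j\le l\le b$,

$$\log\frac{|y_l|}{|y_j|}\ge\frac\nu6(\theta_l-\theta_j)-235\nu^2.\tag{24}$$

Let $\theta'>\theta_a$ be the left endpoint of a bad interval, with $\theta'+\tau\le\theta_b$. Take $\theta\in[\theta'+4\nu,\,\theta'+\tau/3]$, and consider an index $r$ in the maximum in (21).

- If $\theta_r<\theta'$, then $\theta_r+\varphi_r-\theta\le-3\nu\le-\arctan3\nu$.
- If $\theta_r\ge\theta'$, then $\theta_r\le\theta$ is bad and $a<r<b$. By (23), $\theta_r+\varphi_r-\theta\le-\arctan3\nu$.

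Hence $\tan\chi(\theta)\le-3\nu$ on this range, while $\tan\chi\le\nu$ everywhere. Since $\tau\ge96\nu$,

$$\int_{\theta'}^{\theta'+\tau}\tan\chi\,d\theta\le\nu\tau-4\nu\Big(\frac\tau3-4\nu\Big)\le-\frac{\nu\tau}6.$$

Now cut $[\theta_j,\theta_l]$ at the left endpoints of bad intervals that lie in $(\theta_j,\theta_l]$. The integral of $\tan\chi+\nu/6$ is nonpositive between consecutive cuts. It is at most $7\nu\tau/6$ on each of the at most two remaining pieces. Since $7\nu\tau/3\le235\nu^2$, the identity in (22) gives (24).

**Step 3: Tracking requires a reaction.** Let $a<b$ be such that $\mu S(a,l)\le1/13$ for all $l\in[a,b)$. Choose the unit vector $e$ with $\langle e,f_a\rangle=0$ and $\langle e,x_a\rangle\ge0$. We prove (23) by induction on the index.

Let $l\in[a,b)$, and assume (23) for the indices in $[a,l)$. Apply (24) with $l$ in place of $b$. Since $235\nu^2<1$, it gives $|h_m(y_j)|\le3|h_m(y_l)|$ for $a\le j\le l$.

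Put $u_j=\langle e,x_j\rangle$ and $\Delta=\max_{a\le j\le l}|u_j-u_a|$. Taking the inner product of (8) with $e$ removes the term in $f_a$ and yields

$$\Delta\le\tfrac1{13}\big(\Delta+u_a+3|h_m(y_l)|\big).$$

Since $u_a\ge0$, we get $u_l\ge u_a-\Delta\ge-|h_m(y_l)|/4$. If $\theta_l$ is bad, then

$$|x_l-h_m(y_l)|\ge u_l-\langle e,h_m(y_l)\rangle\ge\tfrac14|h_m(y_l)|=4\nu|y_l|,$$

so $\rho_l=-3\nu$. This proves (23), and therefore (24) holds on $[a,b]$.

Partition $[0,k]$ greedily, ending each piece $[a,b]$ at the first $b$ with $\mu S(a,b)>1/13$, or at $k$. With $T=T_k(1/(13\mu))$, there are at most $T+1$ pieces. Summing (24) over them gives

$$\log|y_k|\ge\frac\nu6\theta_k-235\nu^2(T+1).\tag{25}$$

**Step 4: A slow reaction forces turning or growth.** Let $\Psi_j=\log|y_j|+2\nu\theta_j$, so that $\Psi_0=0$. By (22), for $j\le l$,

$$\Psi_l-\Psi_j\ge\nu(\theta_l-\theta_j)\ge0,\qquad\big|\log|y_l|-\log|y_j|\big|\le\Psi_l-\Psi_j.\tag{26}$$

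Put $J_j=-\operatorname{Im}(\bar y_jg_j)\ge0$. Using $t_j\in[0,\pi/6]$ and $\rho_j\ge-3/16$, we have

$$J_{j+1}=(1-\gamma_j)J_j+\frac{\gamma_j}3|y_j||y_{j+1}|(\cos t_j+\rho_j\sin t_j)\ge(1-\gamma_j)J_j+\frac{\gamma_j}4|y_j||y_{j+1}|.$$

We also have $\beta_jJ_j=|y_j||y_{j+1}|\sin t_j$.

Let $S'$ be the function $S$ of the slow schedule, and suppose $S'(a,b)>1/(5\nu)$. Put $Y=\min_{a\le j\le b}|y_j|$ and $\Gamma=\Psi_b-\Psi_a$. Unrolling the inequality for $J$ as in (8), and using (26), we obtain

$$\frac{Y^2}4S'(a,b)\le\sum_{j=a}^{b-1}\beta_jJ_j\le Y^2\exp(2\Gamma)\,(\theta_b-\theta_a)\le\frac{Y^2\,\Gamma\exp(2\Gamma)}\nu.$$

Thus $\Gamma\exp(2\Gamma)>1/20$, which forces $\Gamma\ge1/25$. Since $\Psi$ is nondecreasing, $\Psi_k\ge T'_k(1/(5\nu))/25$.

Finally, multiply (25) by $12$ and add $\log|y_k|$ to both sides:

$$13\log|y_k|\ge\Psi_k-2820\nu^2(T+1)\ge\frac1{25}\,T'_k\Big(\frac1{5\nu}\Big)-2820\nu^2(T+1).$$

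Dividing by $13$ proves (10). ∎
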